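# Regularization Methods for Optimal Control of the Obstacle Problem: M-Stationarity under Mesh Refinement

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a fixed mathematical program with complementarity constraints (MPEC), the regularization of Kanzow and Schwartz has M-stationary limit points under a weak constraint qualification. Many MPECs are discretizations, however, and then the mesh size $h$ tends to zero together with the regularization parameter $t$. We study this joint limit for a finite difference discretization of the tracking problem governed by the obstacle problem, with distributed, unconstrained controls in dimension $d\ge2$. We prove that the accumulation points of the Scholtes regularization are M-stationary in Sobolev space if $t\ge ch^2$, the target lies strictly above the obstacle, and the KKT points have bounded Morse index. The last condition holds for all local minimizers. Nothing is assumed about convergence of the multipliers, the biactive set, or the free boundary. For the Kanzow–Schwartz regularization, the corresponding statement is false. For every rule $t=\tau(h)\to0$, there are two-dimensional periodic problems and sequences of meshes on which strict local minimizers converge to a point that is not M-stationary.

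**Key Words:** Complementarity constraints, obstacle problem, regularization method, mesh refinement, M-stationarity, Morse index.

## 1 Introduction

We consider the optimal control problem

$$
\min\ \tfrac12\|y-y_d\|_{L^2}^2+\tfrac\alpha2\|u\|_{L^2}^2\quad\text{s.t.}\quad Ay=u+f+\xi,\quad 0\le y-\psi\perp\xi\ge0. \tag{1}
$$

Here $A=-\Delta+\kappa$, $\psi$ is the obstacle, $y_d$ is the target, and $\alpha>0$. This is the standard model of an MPEC in function space. In practice, it is discretized with a mesh size $h$, the complementarity constraints are relaxed with a parameter $t$, and the resulting nonlinear program is passed to a local solver.

For fixed $h$, the limit $t\downarrow0$ is well understood. Under suitable constraint qualifications, limits of KKT points are

- C-stationary for the method of Scholtes [21], and M-stationary if second-order necessary conditions hold as well;
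- M-stationary for the methods of Kadrani et al. [13] and of Kanzow and Schwartz [14], without second-order conditions.

The second statement requires exact KKT points, see [15].

These results do not determine what happens when $h$ also tends to zero. Local minimizers of (1) are strongly stationary [17], and global minimizers of discretizations approximate those of (1), see [2] and its references. The points found by a local solver, however, need not approach a minimizer. For limits of stationary points of regularized problems, the known results give variants of C-stationarity [11, 20]. Wachsmuth [24] obtains M-stationarity under the additional assumption that the adjoint states converge in capacity.

The difficulty is homogenization. For $d\ge2$, many tiny contact regions can leave a zero-order term in the limiting adjoint equation, as in the work of Cioranescu and Murat [7]. Such terms do occur in the limiting normal cone [10] and in the generalized derivatives of the obstacle problem [19], see also [3]. Thus M-stationarity is not preserved by the weak convergence that the usual estimates provide.

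This paper shows that second-order information can supply the missing compactness, and that this depends on the regularization. For the standard finite difference discretization, we prove the following.

- Suppose that $y_d>\psi$ and $t\ge ch^2$. Then KKT points of the Scholtes regularization with bounded Morse index accumulate only at M-stationary points of (1) as $t\to0$ (Theorem 4.1).
- For every rule $t=\tau(h)\to0$, there are periodic problems with $d=2$ and $y_d>\psi$ for which strict local minimizers of the Kanzow–Schwartz regularization converge, along a sequence of meshes, to a point that is not M-stationary (Theorem 5.1).
- In the first result, neither the bound on the index nor the lower bound on $t$ can be omitted (Proposition 5.2).

To our knowledge, Theorem 4.1 is the first result for $d\ge2$ that gives M-stationary limits of arbitrary local minimizers of a regularization of (1) without a compactness assumption on the multipliers. Together, the two theorems reverse the ranking of the two methods suggested by the finite-dimensional theory.

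Our main tool is a local $W^{1,4}$ estimate for the adjoint state. It combines the second-order condition with a Bochner-type identity, in the spirit of estimates for stable solutions of elliptic equations [22]. That a smoothing parameter should not be too small relative to the step size was observed for discontinuous differential equations by Stewart and Anitescu [23].

Section 2 collects stationarity concepts and facts about grid functions. Section 3 describes the two regularizations, Section 4 proves the convergence theorem, and Section 5 contains the counterexamples. We close with some remarks in Section 6.

We write $v^\pm=\max\{\pm v,0\}$, and $B_r(x)$ denotes an open ball. The letter $C$ stands for constants that may change from line to line but are independent of $h$ and $t$.

## 2 Preliminaries

### 2.1 Stationary Points

Throughout, $d\ge2$, and one of the following settings is in force:

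- **(D)** $\Omega\subset\mathbb R^d$ is a bounded Lipschitz domain, $V=H_0^1(\Omega)$, and $\kappa\ge0$.
- **(P)** $\Omega=\mathbb R^d/\mathbb Z^d$, $V=H^1(\Omega)$, and $\kappa>0$.

We assume $f,y_d\in C(\overline\Omega)$ and $\psi\in C^2(\mathbb R^d)$. In case (D), $\psi\le0$ outside $\Omega$. In case (P), $\psi$ is periodic. Feasible points of (1) are taken in $V\times L^2(\Omega)\times L^2(\Omega)$.

We use three facts from potential theory, see [1] and [4, Section 6.4]. First, the quasi-continuous representative of $v\in V$, which we always use, has Lebesgue points outside a set of zero capacity. Second, a nonnegative $\mu\in V^*$ is a Radon measure that vanishes on sets of zero capacity, and $\langle\mu,v\rangle=\int v\,d\mu$. Third, points have zero capacity because $d\ge2$.

**Definition 2.1.** A feasible point $(y,u,\xi)$ of (1) is called

(a) *C-stationary* if there are $p\in V$ and nonnegative $\mu_1,\mu_2\in V^*$, both concentrated on $\{y=\psi\}$, such that

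$$
\alpha u+p=0,\qquad Ap+\mu_1-\mu_2=y-y_d,\qquad \xi p=0,\qquad \langle\mu_1,p^-\rangle=\langle\mu_2,p^+\rangle=0;
$$

(b) *M-stationary* if these multipliers can be chosen such that also $\langle\mu_2,p^-\rangle=0$.

The multipliers of $y-\psi\ge0$ and $\xi\ge0$ are $\mu=\mu_1-\mu_2$ and $p$. At an M-stationary point, $\mu\ge0$ on $\{p>0\}$ and $\mu=0$ on $\{p<0\}$, exactly as in finite dimensions. Splitting the biactive set according to the sign of $p$ gives the M-stationarity system of [24, 9].

### 2.2 Grid Functions

Let $\Omega_h$ be the set of nodes of $h\mathbb Z^d$ in $\Omega$, where $1/h\in\mathbb N$ in case (P). In case (D), unknowns and multipliers are extended by zero to all other nodes. We write $x'\sim x$ for neighbouring nodes and set

$$
\Delta_hv(x)=h^{-2}\sum_{x'\sim x}\big(v(x')-v(x)\big),\qquad A_h=-\Delta_h+\kappa,
$$

$$
D_iv(x)=\frac{v(x+he_i)-v(x)}h,\qquad M_iv(x)=\frac{v(x+he_i)+v(x)}2 .
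$$

Grid functions are identified with their piecewise constant extensions. Thus $(v,w)=h^d\sum_xv(x)w(x)$, the symbol $\|\cdot\|_q$ denotes the $L^q$ norm, and $\|\cdot\|=\|\cdot\|_2$. For finitely supported $w$,

$$
D_i(vw)=M_iv\,D_iw+D_iv\,M_iw,\qquad (-\Delta_hv,w)=\sum_i(D_iv,D_iw). \tag{2}
$$

If $h_k\to0$ and functions $v_k$ on $\Omega_{h_k}$ have bounded norms $\|v_k\|$ and $\|D_iv_k\|$, then a subsequence converges in $L^2$ to some $v\in V$, with $D_iv_k\rightharpoonup\partial_iv$. We also need the following standard estimates.

**Lemma 2.2.** (a) *Let $L\ge0$. If $v\le0$ outside $\Omega_h$ and $A_hv\le L$ wherever $v>0$, then $v\le CL$.*

*Moreover, there is $C_0=C_0(d)$ such that the following hold for all functions $v$ on $h\mathbb Z^d$, all nodes $x$, and all $R\ge C_0h$.*

(b) *For $x'\sim x$,*
$$
|v(x')-v(x)|\le C_0h\Big(R^{-1}\max_{B_R(x)}|v|+R\max_{B_R(x)}|\Delta_hv|\Big).
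$$

(c) *If $v\ge0$ on $B_{4R}(x)$, then*
$$
\max_{B_R(x)}v\le C_0\Big(v(x)+R^2\max_{B_{4R}(x)}|\Delta_hv|\Big).
$$

(d) *If $v\ge0$ and $\Delta_hv\ge0$ on $B_R(x)$, then $v(x)\le C_0(h/R)^d\sum_{B_R(x)}v$.*

Part (a) follows by comparison with a constant in case (P) and with a concave parabola in case (D). Part (b) is the interior estimate obtained by Brandt's reflection argument [5]. Part (c) follows from the Harnack inequality after subtracting the solution of a Dirichlet problem with right-hand side $\Delta_hv$. Part (d) follows from the upper bound for the harmonic measure of discrete balls by averaging over the radius. For these two results, see [16, Section 1.7].

## 3 Regularization

Let $a:=y-\psi$ be the gap, and put $J_h(y,u)=\frac12\|y-y_d\|^2+\frac\alpha2\|u\|^2$ with norms taken over $\Omega_h$. The discretization of (1) is the MPEC

$$
\min\ J_h(y,u)\quad\text{s.t.}\quad A_hy=u+f+\xi,\quad a\ge0,\quad\xi\ge0,\quad a\xi=0\quad\text{on }\Omega_h. \tag{3}
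$$

### 3.1 Regularization by Kanzow and Schwartz

The problem $\mathrm{KS}(h,t)$ from [14] arises from (3) when $a\xi=0$ is replaced by $\varphi(a-t,\xi-t)\le0$, where

$$
\varphi(r,s)=\begin{cases}rs,& r+s\ge0,\\ -\frac12(r^2+s^2),& r+s<0.\end{cases}
$$

This constraint is equivalent to $\min\{a,\xi\}\le t$. Its boundary is flat away from the corner $(t,t)$, so second-order conditions at other points detect none of its nonconvexity. Section 5 exploits this.

### 3.2 Regularization by Scholtes

The problem $\mathrm S(h,t)$, $t>0$, arises from (3) when $a\xi=0$ is replaced by $a\xi\le t$. Its KKT conditions consist of the equations

$$
A_hy=u+f+\xi,\qquad A_hp+\mu=y-y_d,\qquad \alpha u+p=0 \tag{4}
$$

and the nodewise relations

$$
\mu=\gamma-\delta\xi,\quad p=\nu-\delta a,\quad 0\le\gamma\perp a\ge0,\quad 0\le\nu\perp\xi\ge0,\quad 0\le\delta\perp t-a\xi\ge0. \tag{5}
$$

**Lemma 3.1.** *If (5) holds, then each node of $\Omega_h$ is of one of the following types:*

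(a) *$p\ge0$, $\mu\ge0$, and $a\mu=\xi p=0$;*

(b) *$p<0$, $a\xi=t$, $\delta=-p/a$, and $\mu=mp$, where $m:=\xi/a=t/a^2$.*

*In both cases, $\mu p\ge0$ and $a|\mu|=\xi|p|\le\sqrt{t\mu p}$.*

**Proof.** If $\delta=0$, we obtain (a). If $\delta>0$, then $a\xi=t$, hence $\gamma=\nu=0$, and (b) follows. The last assertion is immediate in either case. $\square$

The tangent space $T$ of the active constraints consists of all variations $(z,v,\eta)$ of $(y,u,\xi)$ such that $A_hz=v+\eta$ and

$$
z=0\ \text{ where }a=0,\qquad \eta=0\ \text{ where }\xi=0,\qquad \xi z+a\eta=0\ \text{ where }a\xi=t .
$$

The Hessian of the Lagrangian is $Q(z,v,\eta)=\|z\|^2+\alpha\|v\|^2+2(\delta,z\eta)$.

**Definition 3.2.** For $K\ge0$, the *$K$-index* is the largest dimension of a subspace of $T$ on which $Q+K(\|z\|^2+\|v\|^2)$ is negative definite.

The $0$-index is the usual Morse index, and it bounds every $K$-index from above. Since $u$ is unconstrained, $\mathrm S(h,t)$ satisfies LICQ at all feasible points. It has a minimizer by coercivity, and each local minimizer is a KKT point of Morse index zero.

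## 4 Convergence Properties

We now state the main result.

**Theorem 4.1.** *Let $h_k,t_k\to0$ be positive with $t_k\ge ch_k^2$ for some $c>0$. Let $(y_k,u_k,\xi_k)$ be KKT points of $\mathrm S(h_k,t_k)$, where the equations (4) may be violated by residuals whose maximum norms tend to zero. Suppose that, for some $K\ge0$ and $N\in\mathbb N$, their $K$-indices are at most $N$.*

*Then $\{u_k\}$ is relatively compact in $L^2$. Every accumulation point $u^*$ belongs to a C-stationary point $(y^*,u^*,\xi^*)$ of (1) whose multipliers satisfy*

$$
\int_{\{y_d>\psi\}}(p^*)^-\,d\mu_2^*=0 . \tag{6}
$$

*In particular, this point is M-stationary if $y_d>\psi$ in $\Omega$, or merely on the contact set $\{y^*=\psi\}$.*

The assumptions of the theorem are in force for the rest of this section. We take $k$ large, assume $t_k\le1$, and usually suppress the index $k$. On $\Omega_h$, put

$$
g:=A_hy-\xi,\qquad j:=A_hp+\mu .
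$$

Then $g-(u+f)$, $j-(y-y_d)$, and $\alpha u+p$ tend to zero uniformly.

### 4.1 Convergence to C-Stationary Points

**Lemma 4.2.** *The norms $\|y\|_\infty$, $\|u\|_\infty$, $\|p\|_\infty$, and $\|D_ip\|$ are bounded. Every subsequence has a further subsequence along which*

- *$y\to y^*$ locally uniformly in $\Omega$, with $y^*$ continuous,*
- *$u\to u^*$ and $p\to p^*$ in $L^2$ and almost everywhere,*
- *$\xi\to\xi^*$, $\mu^+\to\mu_1^*$, and $\mu^-\to\mu_2^*$ as distributions.*

*The limit is C-stationary with the multipliers $p^*,\mu_1^*,\mu_2^*$.*

**Proof.** *Bounds.* We apply Lemma 2.2 (a) three times. Where $p<0$, we have $A_h(-p)\le-j\le C$, because $y\ge\psi$. Thus $p\ge-C$ and $u\le C$. Where $y>\sup_\Omega|\psi|+1$, we have $\xi\le1$ and hence $A_hy\le C$. Thus $y\le C$, and $j$ is bounded. Where $p>0$, we have $A_hp\le j$, so $p\le C$. Multiplying $A_hp+\mu=j$ by $p$ now gives

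$$
\sum_i\|D_ip\|^2+(\mu,p)\le C .
$$

By Lemma 3.1, it follows that

$$
(a,|\mu|)=(\xi,|p|)\le C\sqrt t. \tag{7}
$$

*The state.* Let $(\hat y,\hat\xi)$ solve the discrete obstacle problem

$$
A_h\hat y=g+\hat\xi,\qquad 0\le\hat a:=\hat y-\psi\perp\hat\xi\ge0 .
$$

Where $\hat\xi>0$, the function $\hat a$ attains its minimum value zero, so $A_h\hat a\le0$. Therefore $0\le\hat\xi\le C$.

The difference $w=y-\hat y$ satisfies $A_hw=\xi-\hat\xi$. Where $w<0$, we have $\hat\xi=0$. Where $w>\sqrt t$, we have $\xi\le\sqrt t$. Lemma 2.2 (a) yields $0\le w\le C\sqrt t$. Moreover,

$$
(A_hw,w)=(\xi-\hat\xi,a-\hat a)\le(\xi,a)\le Ct. \tag{8}
$$

The functions $\hat y$ have bounded energy and, by Lemma 2.2 (b), locally bounded difference quotients. Along a subsequence, we thus obtain the stated convergence of $y,u,p$, as well as $\hat\xi\rightharpoonup\xi^*$ in $L^2$. By (8), $\xi\to\xi^*$ as distributions. The limit is feasible for (1), and $\alpha u^*+p^*=0$. From (7) and (8),

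$$
(\hat\xi,|p|)=(\xi,|p|)-(A_hw,|p|)\le C\sqrt t ,
$$

so $\xi^*p^*=0$.

*The multipliers.* Checking the two types of nodes in Lemma 3.1 gives

$$
0\le\mu^\pm\le C\,\mathbf 1_{\{\pm p\ge0\}}-A_h(p^\pm)\quad\text{on }\Omega_h .
$$

Hence $\mu^+$ and $\mu^-$ have locally bounded mass. Along a subsequence, they converge to nonnegative measures $\mu_1^*$ and $\mu_2^*$. For $0\le\zeta\in C_c^\infty(\Omega)$,

$$
\langle\mu_1^*,\zeta\rangle\le C\int_{\{p^*\ge0\}}\zeta-\langle A(p^*)^+,\zeta\rangle,\qquad
\langle\mu_2^*,\zeta\rangle\le C\int_{\{p^*\le0\}}\zeta-\langle A(p^*)^-,\zeta\rangle .
$$

Both measures are thus dominated by elements of $V^*$. They therefore belong to $V^*$, and the inequalities extend to all $0\le\zeta\in V$. Taking $\zeta=(p^*)^-$ in the first and $\zeta=(p^*)^+$ in the second gives

$$
\langle\mu_1^*,(p^*)^-\rangle=\langle\mu_2^*,(p^*)^+\rangle=0 .
$$

By (7), both measures are concentrated on $\{y^*=\psi\}$. The adjoint equation passes to the limit by linearity. $\square$

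From now on, we work along such a subsequence. It remains to prove (6).

### 4.2 The Sign of the Adjoint State

We want to vary the state only at nodes of type (b) in Lemma 3.1. Convergence in $L^2$ does not prevent nodes of type (a) from being scattered throughout $\{p^*<0\}$. The next lemma excludes this where $y^*<y_d$. It adapts the nondegeneracy argument for the obstacle problem [6] to the adjoint state.

**Lemma 4.3.** *Let $x_0\in\Omega$ satisfy $y^*(x_0)<y_d(x_0)$, and suppose that $\{p^*>0\}$ has Lebesgue density zero at $x_0$. Then there is $r>0$ such that $p_k<0$ at all nodes of $B_r(x_0)$ for all large $k$.*

**Proof.** Write $B_r=B_r(x_0)$. There are $r_0,c_1>0$ such that $B_{r_0}\Subset\Omega$ and $j_k\le-c_1$ on $B_{r_0}$ for large $k$. By Lemma 3.1,

$$
\Delta_hp_k\ge c_1\quad\text{at all nodes of }B_{r_0}\text{ with }p_k\ge0. \tag{9}
$$

In particular, $\Delta_h(p_k^+)\ge0$ on $B_{r_0}$. Let $S(r)=\limsup_k\max_{B_r}p_k^+$. For $3r<r_0$, Lemma 2.2 (d) and the convergence in $L^2$ give

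$$
S(r)\le Cr^{-d}\int_{B_{2r}}(p^*)^+\le C\,\frac{|\{p^*>0\}\cap B_{2r}|}{r^d}\,S(3r),
$$

with $C$ independent of $r$. Hence $S(r)\le S(3r)/27$ for small $r$, and iteration yields $S(r)=O(r^3)$.

Fix a small $r$, and suppose that $p_k(x_k)\ge0$ at a node $x_k\in B_r$ for infinitely many $k$. Let $\bar x$ maximize

$$
w(x)=p_k(x)-\frac{c_1}{4d}|x-x_k|^2
$$

over the nodes of $B_r(x_k)$. Then $w(\bar x)\ge0$, so $p_k(\bar x)\ge0$, and (9) gives $\Delta_hw(\bar x)>0$. Thus $\bar x$ has a neighbour $x'$ with $w(x')>w(\bar x)$. This neighbour lies outside $B_r(x_k)$, so $p_k(x')\ge c_1r^2/(4d)$. Consequently $S(3r)\ge c_1r^2/(4d)$, which is impossible for small $r$. $\square$

The following lemma is the only place where $t\ge ch^2$ is used.

**Lemma 4.4.** *In the situation of Lemma 4.3, let $B=B_{r/4}(x_0)$. For large $k$, we have on $B$*

$$
m\le \frac Ca,\qquad \frac{(D_im)^2}{M_im}\le C\,\frac ma . \tag{10}
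$$

*The second inequality holds for every edge in $B$, with its right-hand side evaluated at either endpoint.*

**Proof.** On $B_r$, we have $\xi=t/a$ and therefore $-\Delta_ha=t/a+O(1)$. For $0<\varepsilon\le1$, put

$$
w(x)=\varepsilon t\big(1-|x-x_0|^2/r^2\big).
$$

Suppose that $a-w$ has a negative minimum over the nodes of $B_r$ and their neighbours. Since $a\ge0$, it is attained in $B_r$. At that node, $-\Delta_ha\le2d/r^2$, whereas $t/a>1/\varepsilon$. This is impossible if $\varepsilon$ is small enough, independently of $k$. Hence $a\ge w$, and on $B_{r/2}$ we obtain

$$
\xi\le C,\qquad |\Delta_ha|\le C,\qquad h^2\le t/c\le Ca .
$$

In particular, $m=\xi/a\le C/a$.

For a node $x\in B$, put $R=\max\{c_2\sqrt{a(x)},C_0h\}$. Since $a$ is bounded, we can fix $c_2>0$ such that $4R<r/4$ for large $k$. Then $a(x)\le CR^2$ and $R^2\le Ca(x)$. Lemma 2.2 (c) gives $\max_{B_R(x)}a\le CR^2$, and Lemma 2.2 (b) gives

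$$
|a(x')-a(x)|\le Ch\sqrt{a(x)}\le Ca(x)\qquad\text{for }x'\sim x .
$$

Thus the values of $a$ at the endpoints of an edge in $B$ are comparable, and the same holds for $m=t/a^2$. It follows that $|D_im|\le Ct|D_ia|/a^3\le Cm/\sqrt a$, which proves (10). $\square$

### 4.3 A Gradient Estimate

For a grid function $z$, let

$$
\Gamma(x)=\frac1{2h^2}\sum_{x'\sim x}\big(z(x')-z(x)\big)^2 ,
$$

the discrete counterpart of $|\nabla z|^2$. If $z$ is finitely supported, then for every grid function $w$,

$$
\Delta_h(z^2)=2z\Delta_hz+2\Gamma,\qquad (w,\Gamma)=\sum_i\big(M_iw,(D_iz)^2\big). \tag{11}
$$

**Lemma 4.5.** *Every finitely supported grid function $z\ge0$ satisfies*

$$
\sum_i\|D_iz\|_4^4\le18\,\|z\|_\infty\Big[\big(z,(\Delta_hz)^2\big)+\tfrac32(\Delta_hz,\Gamma)\Big].
$$

**Proof.** By (2), finitely supported functions $W,w$ satisfy

$$
\sum_l\big(M_lW,(D_lw)^2\big)=(-\Delta_hw,Ww)+\tfrac12(\Delta_hW,w^2).
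$$

Take $W=M_iz$ and $w=D_iz$, so that $Ww=\frac12D_i(z^2)$. Summing over $i$ and using (2) and (11), we find

$$
\begin{aligned}
H:=\sum_{i,l}\big(M_lM_iz,(D_lD_iz)^2\big)&=\tfrac12\big(\Delta_hz,\Delta_h(z^2)\big)+\tfrac12(\Delta_hz,\Gamma)\\
&=\big(z,(\Delta_hz)^2\big)+\tfrac32(\Delta_hz,\Gamma).
\end{aligned}
$$

Now fix $i$. Put $w(x)=D_iz(x)$, $\bar w(x)=D_iz(x-he_i)$, and $z_{ii}=(w-\bar w)/h$. Summation by parts gives

$$
\|w\|_4^4=-\Big(z,\frac{w^3-\bar w^3}h\Big)\le\tfrac32\big(z|z_{ii}|,w^2+\bar w^2\big)\le3\|zz_{ii}\|\,\|w\|_4^2 .
$$

Thus $\|D_iz\|_4^4\le9\|z\|_\infty(z,z_{ii}^2)$. Since $M_iM_iz(x-he_i)\ge z(x)/2$ and all terms of $H$ are nonnegative, we have $\sum_i(z,z_{ii}^2)\le2H$. $\square$

Let $B$ be the ball from Lemma 4.4, and let $\beta\in C_c^\infty(B)$ with $0\le\beta\le1$. Define

$$
z=-\beta p,\qquad \eta=-mz,\qquad v=A_hz+mz, \tag{12}
$$

where products with $z$ are zero outside its support. Then $0\le z\le C$, and $(z,v,\eta)\in T$ for large $k$. Since $(A_h+m)p=j$ on $B$,

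$$
v(x)=-\beta(x)j(x)+p(x)\Delta_h\beta(x)+h^{-2}\sum_{x'\sim x}\big(\beta(x')-\beta(x)\big)\big(p(x')-p(x)\big).
$$

By Lemma 4.2, therefore,

$$
\|v\|\le C. \tag{13}
$$

So the direction (12) has bounded cost, however large $m$ may be.

**Lemma 4.6.** *If $(m/a,z^3)$ is bounded along a subsequence, then so is $\sum_i\|D_iz\|_4$, and*

$$
\int\beta^2(p^*)^-\,d\mu_2^*=0 .
$$

**Proof.** We work along that subsequence. Put $q=-\Delta_hz+mz=v-\kappa z$. By (13), (10), and the hypothesis,

$$
\|q\|\le C,\qquad (m^2,z^3)\le C,\qquad \|mz^2\|\le C .
$$

*Step 1: a weighted gradient bound.* Let $E=\sum_i\big(M_im\,M_iz,(D_iz)^2\big)$. Multiplying $-\Delta_hz=q-mz$ by $mz^2$ and using (2) gives

$$
2E+\sum_i\big(D_im\,M_i(z^2),D_iz\big)=(q,mz^2)-(m^2,z^3)\le C .
$$

Since $M_i(z^2)\le2(M_iz)^2$, Young's inequality yields

$$
|D_im|\,M_i(z^2)\,|D_iz|\le M_im\,M_iz\,(D_iz)^2+\frac{(D_im)^2}{M_im}(M_iz)^3 .
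$$

Using $(M_iz)^3\le M_i(z^3)$ and (10), we conclude that $E\le C+C(m/a,z^3)\le C$. As $M_i(mz)\le2M_im\,M_iz$, it follows from (11) that $(mz,\Gamma)\le2E\le C$.

*Step 2: the bound in $L^4$.* Let $X=\sum_i\|D_iz\|_4^4$, so that $\|\Gamma\|\le C\sqrt X$. Inserting $\Delta_hz=mz-q$ in Lemma 4.5 gives

$$
X\le C\Big[(m^2,z^3)+(z,q^2)+(mz,\Gamma)+\|q\|\,\|\Gamma\|\Big]\le C+C\sqrt X .
$$

Hence $X\le C$. The $L^2$ limit $z^*=\beta(p^*)^-$ of $z$ therefore belongs to $W^{1,4}$.

*Step 3: passage to the limit.* We use a truncation argument of the kind behind Murat's lemma [18]. The functions $mz=\beta\mu^-$ are nonnegative, have bounded mass, and converge to $\beta\mu_2^*$. Since $ma^2=t$, Hölder's inequality gives

$$
(mz,z)\le C\,t^{1/3}(m/a,z^3)^{2/3}\to0 .
$$

Let $\zeta\in C_c^\infty(B)$ be a mollification of $z^*$. For $0<s\le1$, define the grid function $w=(\zeta-z-s)^+$. Then $\zeta\le z+s+w$, so

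$$
(mz,\zeta)\le(mz,z)+Cs+(q,w)-\sum_i(D_iz,D_iw).
$$

We have $\|w\|\le\|\zeta-z\|$, and the support of $D_iw$ has measure at most $2\|\zeta-z\|^2/s^2$. Moreover, $\limsup_k\|D_iw\|_4\le C$ with $C$ independent of $s$ and of the mollification. Hölder's inequality with exponents $4,4,2$ now yields, as $k\to\infty$,

$$
\langle\mu_2^*,\beta\zeta\rangle\le Cs+\frac Cs\|\zeta-z^*\| .
$$

Let first $\zeta\to z^*$ in $V$ and then $s\downarrow0$. This gives $\langle\mu_2^*,\beta z^*\rangle=0$. $\square$

### 4.4 Convergence to M-Stationary Points

It remains to obtain the hypothesis of Lemma 4.6 from the index bound. We use variations with disjoint supports, a device familiar from minimal surfaces of finite index [8].

**Proof of Theorem 4.1.** By Lemma 4.2, only (6) has to be shown. Let $\pi$ be the restriction of the measure $(p^*)^-\mu_2^*$ to $\{y_d>\psi\}$, and suppose that $\pi\neq0$.

For $\pi$-almost every $x_0$, we have $y^*(x_0)=\psi(x_0)<y_d(x_0)$, and $x_0$ is a Lebesgue point of $p^*$ with $p^*(x_0)<0$. Choose such a point in the support of $\pi$. It satisfies the assumptions of Lemma 4.3, and the ball $B$ from Lemma 4.4 has $\pi(B)>0$.

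Since $\pi$ has no atoms, there are $\beta_0,\dots,\beta_N\in C_c^\infty(B)$ with values in $[0,1]$ and pairwise disjoint supports such that

$$
\int\beta_l^2\,d\pi>0\qquad(l=0,\dots,N). \tag{14}
$$

For large $k$, the corresponding directions (12) are nonzero elements of $T$ with pairwise disjoint supports. The form $Q+K(\|z\|^2+\|v\|^2)$ is diagonal with respect to them. Because the $K$-index is at most $N$, the form is nonnegative on at least one of these directions. After passing to a subsequence, this direction belongs to the same $\beta_l$ for all $k$.

For this direction, $\delta z\eta=-(m/a)|p|z^2$ and $z\le|p|$. Together with (13), we obtain

$$
2(m/a,z^3)\le-2(\delta,z\eta)\le(1+K)\|z\|^2+(\alpha+K)\|v\|^2\le C .
$$

Lemma 4.6 now contradicts (14). This proves (6). The last assertion follows because $\mu_2^*$ is concentrated on the contact set. $\square$

## 5 Counterexamples

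We use setting (P) with $d=2$, $\alpha=\kappa=1$, $\psi=0$, and constant data from

$$
\mathcal D=\{(f,y_d)\in\mathbb R^2\mid 0<-f<y_d\}.
$$

In particular, $y_d>\psi$. Consider the feasible point

$$
(y^*,u^*,\xi^*)=(0,-f,0). \tag{15}
$$

The equations in Definition 2.1 force $p=f<0$ and $\mu_2-\mu_1=y_d+f>0$. Thus (15) is C-stationary but not M-stationary. By Theorem 4.1, local minimizers of $\mathrm S(h,t)$ with $ch^2\le t\to0$ cannot accumulate there.

The next result shows that local minimizers of $\mathrm{KS}(h,t)$ can. The construction is a grid version of the perforated domains in [7], with single nodes as holes.

**Theorem 5.1.** *Let $\tau(h)\ge0$ be any function with $\tau(h)\to0$ as $h\to0$. For all $(f,y_d)$ in a dense $G_\delta$ subset of $\mathcal D$, there are $h_k\to0$ and strict local minimizers of $\mathrm{KS}(h_k,\tau(h_k))$ that converge to (15) in $L^2$.*

*If $\tau(h_k)>0$, these minimizers are exact KKT points satisfying LICQ, strict complementarity, and the second-order sufficient condition. If $\tau(h_k)=0$, they are strict local minimizers of (3) without biactive nodes.*

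**Proof.** *Step 1: construction.* For integers $L,n\ge2$, let $h=1/(Ln)$ and $t=\tau(h)$. Let $\Lambda=L^{-1}\mathbb Z^2/\mathbb Z^2\subset\Omega_h$ and $\chi=n^2\mathbf 1_\Lambda$.

For $\omega\in\mathbb Z^2$ with $-n/2<\omega_i\le n/2$, the function $e_\omega(x)=\cos(2\pi L\,\omega\cdot x)$ is an eigenfunction of $A_h$ with eigenvalue

$$
\lambda_\omega=1+4h^{-2}\sum_{i=1}^2\sin^2(\pi\omega_i/n)\ \ge\ 1+16L^2|\omega|^2 .
$$

All sums below run over these $\omega$ with $\omega\ne0$. On the grid, $\chi=1+\sum e_\omega$. For parameters

$$
\sigma>0,\qquad 0<\rho<\sigma/\max_\omega\lambda_\omega, \tag{16}
$$

the numbers

$$
b_\omega=\frac{\sigma-\lambda_\omega\rho}{\lambda_\omega^2+1},\qquad c_\omega=\frac{\lambda_\omega\sigma+\rho}{\lambda_\omega^2+1}
$$

are positive and satisfy $c_\omega-\lambda_\omega b_\omega=\rho$ and $\lambda_\omega c_\omega+b_\omega=\sigma$. Define

$$
y=t+\sum b_\omega(1-e_\omega),\qquad u=\sum c_\omega(1-e_\omega),\qquad \xi=t+\rho\chi .
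$$

Comparing coefficients shows that

$$
A_hy=u+f+\xi,\qquad A_hu+y=y_d-\sigma\chi \tag{17}
$$

holds for the constants

$$
f=\sum b_\omega-\sum c_\omega-\rho,\qquad y_d=t+\sigma+\sum b_\omega+\sum c_\omega. \tag{18}
$$

*Step 2: local minimality.* On $\Lambda$, we have $y=t$, $\xi>t$, and $u=0$. Off $\Lambda$, we have $y>t$, $\xi=t$, and $u>0$. Hence every nearby feasible point $(y+z,u+v,\xi+\eta)$ satisfies $A_hz=v+\eta$, $z\le0$ on $\Lambda$, and $\eta\le0$ off $\Lambda$. By (17),

$$
J_h(y+z,u+v)-J_h(y,u)=-\sigma(\chi,z)-(u,\eta)+\tfrac12\|z\|^2+\tfrac12\|v\|^2 .
$$

The first two terms are nonnegative, so the point is a strict local minimizer.

For $t>0$, the only active inequality at each node is locally $(y-t)(\xi-t)\le0$. Its gradient is nonzero, so LICQ holds. Its multiplier is $\sigma\chi/(\xi-t)>0$ on $\Lambda$ and $u/(y-t)>0$ off $\Lambda$. Tangent directions satisfy $z\eta=0$, so the Hessian of the Lagrangian equals $\|z\|^2+\|v\|^2$ on them. For $t=0$, we have $y+\xi>0$ at all nodes.

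*Step 3: the set of data.* Put

$$
s_0=\sum\frac1{\lambda_\omega^2+1},\qquad s_1=\sum\frac{\lambda_\omega}{\lambda_\omega^2+1}.
$$

Then (18) reads

$$
f=-(s_1-s_0)\sigma-(1+s_0+s_1)\rho,\qquad y_d=t+(1+s_0+s_1)\sigma-(s_1-s_0)\rho .
$$

This affine map of $(\sigma,\rho)$ is invertible. Hence the image $U_{L,n}$ of the sector (16) is open.

Uniformly in $n$, we have

$$
s_0=O(L^{-4}),\qquad s_1=\frac{\log n}{2\pi L^2}+O(L^{-2}). \tag{19}
$$

The first estimate follows from the lower bound on $\lambda_\omega$. The second follows from

$$
\frac{\lambda_\omega}{\lambda_\omega^2+1}=\frac1{\lambda_\omega-1}+O\Big(\frac1{L^4|\omega|^4}\Big),\qquad
\frac1{\lambda_\omega-1}=\frac1{4\pi^2L^2|\omega|^2}+O\Big(\frac1{L^2n^2}\Big),
$$

together with $\sum|\omega|^{-2}=2\pi\log n+O(1)$.

Given $(f,y_d)\in\mathcal D$, choose $\sigma=y_d+f$, $\theta=-f/\sigma$, $n=\lceil\exp(2\pi\theta L^2)\rceil$, and any $\rho$ as in (16). As $L\to\infty$, we have $t,\rho,s_0\to0$ and $s_1\to\theta$. The data (18) therefore converge to $(-\theta\sigma,(1+\theta)\sigma)=(f,y_d)$.

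Consequently, for every $R\in\mathbb N$, the set $\mathcal D\cap\bigcup_{L\ge R,\,n\ge2}U_{L,n}$ is open and dense in $\mathcal D$. By Baire's theorem, the intersection of these sets is a dense $G_\delta$ set.

*Step 4: convergence.* Fix data in this intersection. Then (16) and (18) hold along a sequence of parameters with $L\to\infty$. By (18), $\sigma\le y_d$. Using $\max_\omega\lambda_\omega\ge L^2n^2$ and Parseval's identity, we obtain

$$
0\le y-t\le2\sigma s_0,\qquad 0\le\xi-t\le\frac{\sigma}{L^2},\qquad \Big\|u-\sum c_\omega\Big\|^2=\sum c_\omega^2\le4\sigma^2s_0 .
$$

Finally, $\sum c_\omega=\sum b_\omega-\rho-f\to-f$. By (19), the points converge to (15). $\square$

For $t>0$, the feasible set of the regularization by Kadrani et al. [13] coincides with that of $\mathrm{KS}(h,t)$ near these points. They are therefore strict local minimizers for that method as well.

The same example shows that two of the hypotheses of Theorem 4.1 are needed.

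**Proposition 5.2.** (a) *For every $(f,y_d)\in\mathcal D$, every $h$, and all small $t>0$, the problem $\mathrm S(h,t)$ has a constant KKT point, independent of $h$, which converges to (15) as $t\downarrow0$.*

(b) *For a dense set of $(f,y_d)\in\mathcal D$, there are positive $h_k,t_k\to0$ and strict local minimizers of $\mathrm S(h_k,t_k)$ that converge to (15) in $L^2$.*

**Proof.** (a) For a constant $m>0$, put

$$
y=\sqrt{t/m},\quad \xi=\sqrt{tm},\quad u=-p=y-f-\xi,\quad \delta=u/y,\quad \gamma=\nu=0 .
$$

Provided $u>0$, conditions (4) and (5) reduce to

$$
(1+m)\big(\sqrt{t/m}-f-\sqrt{tm}\big)=y_d-\sqrt{t/m}.
$$

For $t=0$, this equation has the simple root $m=y_d/(-f)-1>0$. The implicit function theorem, with $\sqrt t$ as parameter, gives nearby roots for small $t$. For these, $y,\xi\to0$ and $u\to-f>0$.

(b) Take the points from Theorem 5.1 with $\tau=0$, and fix $k$. Consider minimizing $J_{h_k}$ subject to the state equation and the equations $y\xi=t$. For $t=0$, our point satisfies LICQ because $y+\xi>0$. By (17), it is a KKT point with the positive multipliers $\delta=\sigma\chi/\xi$ on $\Lambda$ and $\delta=u/y$ off $\Lambda$. As in Step 2 above, the Hessian of the Lagrangian is positive definite on the tangent space.

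By the implicit function theorem, a nearby KKT point with these properties exists for all small $t>0$. It satisfies $y,\xi>0$, because $y\xi=t$ and one factor stays positive at each node. Since $\delta>0$, it is a strict local minimizer of $\mathrm S(h_k,t)$. Choose $t_k\le1/k$ so small that it lies within distance $1/k$ of the original point. $\square$

## 6 Final Remarks

For problem (1) with $y_d>\psi$, the Scholtes regularization has M-stationary limits under mesh refinement when $t\ge ch^2$ and the Morse indices stay bounded. The curvature of the constraint $a\xi\le t$ makes fine patterns of contact unstable, and the condition $t\ge ch^2$ ensures that the grid resolves this curvature. The flat boundary of the Kanzow–Schwartz regularization allows such patterns to be strict local minimizers. So does the unregularized discrete problem, by the case $\tau=0$ of Theorem 5.1. Solving every discrete MPEC to local optimality thus gives a weaker guarantee than stopping the Scholtes method at $t=h^2$.

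Several questions remain open. We do not know whether (6) also holds on $\{y_d\le\psi\}$, since Lemma 4.3 does not apply there. Control constraints are not covered, because the direction (12) need not respect them. Proposition 5.2 (b) shows that some lower bound on $t$ is necessary, but not that the exponent $2$ is optimal. Finally, Theorem 5.1 concerns particular data and sequences of meshes, and it does not say how often a solver will find these local minimizers.
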